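# Mean-Square Limits of Adaptation in Active-Passive Networked Multiagent Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— Arabi, Panagou, and Yucelen use adaptation to make an active-passive network track the average of its inputs from corrupted state measurements. We study how small the long-run root-mean-square (RMS) tracking error can be made in their model, for $N$ scalar agents with a known unstable pole $a>0$ and unknown initial states. Suppose that the uncertainty vector and its derivative have Euclidean norms at most $\overline\Delta$ and $\overline\Delta_d$, and let $\rho=(\overline\Delta^{-2}+a^2\overline\Delta_d^{-2})^{-1/2}$. We prove that every causal controller, even a nonlinear and centralized one, has worst-case RMS error at least $(1-500/N)\rho$. A distributed linear controller that exchanges one uncorrupted internal variable comes arbitrarily close to $\rho$. The order $1/N$ is sharp when $\overline\Delta$ and $\overline\Delta_d/a$ differ by a large multiple of $\sqrt N$. Separate bounds for each agent lead to a different answer. If every agent's rate bound is at least $2a$ times its amplitude bound, the optimal RMS error is exactly half the Euclidean norm of the vector of amplitude bounds, for every $N$.

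## I. Introduction

In an active-passive multiagent system, only some agents sense exogenous inputs, and all agents must track the average of what is sensed. Distributed algorithms for this task are known for fixed roles [2] and for changing roles [3], [4]. Arabi, Panagou, and Yucelen [1] consider the case in which each state measurement is corrupted by an unknown signal of bounded amplitude and rate (see also [5]). Their architecture removes constant uncertainties and keeps the estimation errors bounded under time-varying ones. However, their bound on the error in estimating the uncertainty [1, (45)] is never smaller than the uncertainty bound itself. This leaves open how much of a time-varying uncertainty any architecture can remove.

In this paper, we study this question for unstable agents, such as those simulated in [1]. We measure the error by its long-run RMS value. A lower bound on this quantity also applies to every ultimate bound, and it shows in addition that the error is not confined to rare instants.

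The analysis in [1, Theorem 2] uses Euclidean bounds $\overline\Delta$ and $\overline\Delta_d$ on the whole uncertainty vector and its derivative. Under these bounds, the optimal error of linear controllers is exactly
$$\rho\triangleq\big(\overline\Delta^{-2}+a^2\overline\Delta_d^{-2}\big)^{-1/2}\tag{1}$$
for $N\ge2$ (Theorem 1). Our main result is that no controller improves on $\rho$ by more than a fraction $500/N$ (Theorem 2). We also show that a fraction of order $1/N$ can be gained when $\overline\Delta$ and $\overline\Delta_d/a$ are far apart (Theorem 3 and Corollary 1). Finally, when each agent has its own bounds, we give a local saturated observer that halves the obvious error bound. It is optimal for fast uncertainties and asymptotically optimal for slow ones (Theorem 4).

It is classical that an unstable pole forces a linear loop to transmit sensor noise [6]. Nonlinear control under bounded disturbances has been studied for the peak error [7], [8], and peak bounds for linear observers under sensor attacks appear in [9]. To our knowledge, the time-averaged error over all controllers, under pointwise amplitude and rate constraints, has not been determined before.

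Theorem 2 is similar in spirit to Pinsker's theorem [10], in which nearly Gaussian priors show that linear estimators are asymptotically minimax. Here, the random uncertainty must obey two hard constraints at all times while giving up only $O(1/N)$ of its unpredictability. To build it, we adapt the constraint-freezing method of Lovett and Meka [11] and the choice of directions of Levy, Ramadas, and Rothvoss [12], both from discrepancy theory.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathbf 1$ for the ones vector, and $\mathrm{sat}$ for the projection onto $[-1,1]$. The sum of the singular values of a matrix is $\|\cdot\|_*$. The Laplacian of a connected, undirected graph $\mathfrak G$ on $N$ nodes is $\mathcal L$, and its generalized inverse is $\mathcal L^\dagger$. For a signal $f$, let
$$\mathrm{rms}(f)\triangleq\Big(\limsup_{T\to\infty}\frac1T\int_0^T\|f(t)\|^2\,\mathrm dt\Big)^{1/2}.$$
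This quantity obeys the triangle inequality and is at most $\limsup_{t\to\infty}\|f(t)\|$. We need three lemmas.

**Lemma 1** (see [1, Lemma 1]). *If $K\ne0$ is a nonnegative diagonal matrix, then $\mathcal L+K$ is positive definite.*

**Lemma 2** ([13, Theorem 3.1]). *Let $Y_1,\dots,Y_m$ be a real martingale, and let $Q^2=Y_1^2+\sum_{j\ge2}(Y_j-Y_{j-1})^2$ with $Q\ge0$. Then $\mathbb P(Q>t)\le3\,\mathbb E|Y_m|/t$ for all $t>0$.*

The third lemma follows the ideas of [11], [12]. Note that each sign is revealed only after its direction has been chosen.

**Lemma 3.** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension at least $3n$. Let $f_l\in\mathbb R^N$ be finitely many vectors with $\sum_l\|f_l\|^2\le F^2$, and let $\ell_1,\dots,\ell_n\in(0,\ell]$ satisfy $\sum_j\ell_j^2\le1$. One can choose orthonormal $e_1,\dots,e_n\in V$, with $e_j$ depending only on $s_1,\dots,s_{j-1}$, such that for all $s\in\{\pm1\}^n$ and all $l$,*
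$$\Big|\Big\langle\sum_{j=1}^ns_j\ell_je_j,\ f_l\Big\rangle\Big|\le\frac Fn+\frac{\ell F}{\sqrt n}.$$

*Proof.* Let $Z_j=\sum_{i\le j}s_i\ell_ie_i$ and $\Phi_j=\sum_l\langle Z_j,f_l\rangle^2$. We maintain $\Phi_j\le(F^2/n)\sum_{i\le j}\ell_i^2$. At step $j$, call $l$ frozen if $|\langle Z_{j-1},f_l\rangle|>F/n$. Fewer than $n$ indices are frozen.

Consider the vectors of $V$ that are orthogonal to $e_1,\dots,e_{j-1}$, to all frozen $f_l$, and to $\sum_l\langle Z_{j-1},f_l\rangle f_l$. They form a subspace of dimension at least $n$. By averaging over an orthonormal basis, this subspace contains a unit vector $e_j$ with $\sum_l\langle e_j,f_l\rangle^2\le F^2/n$. For either sign, $\Phi_j\le\Phi_{j-1}+\ell_j^2F^2/n$. Each $\langle Z_j,f_l\rangle$ changes by at most $\ell F/\sqrt n$ per step and stops changing once $l$ is frozen. ∎

## III. Overview of the Problem and Reduction to Estimation

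Following [1], consider $N$ agents on $\mathfrak G$ with
$$\dot x_i(t)=ax_i(t)+u_i(t),\qquad\tilde x_i(t)=x_i(t)+\Delta_i(t).\tag{2}$$
Here, $\tilde x_i$ is measured, whereas $\Delta_i$ and $x_i(0)$ are unknown. Agent $i$ senses the input $c_l(t)$ with weight $k_{il}(t)\ge0$, and it is passive when all its weights vanish. The average of the applied inputs and the tracking error are
$$\epsilon(t)\triangleq\frac{\sum_{i,l}k_{il}(t)c_l(t)}{\sum_{i,l}k_{il}(t)},\qquad\delta(t)\triangleq x(t)-\mathbf 1\epsilon(t).$$

**Assumption 1.** *The pole $a$ is known and positive. The finitely many weights and inputs are bounded and piecewise continuous, $\sum_{i,l}k_{il}(t)$ is bounded away from zero, and $\epsilon$ is Lipschitz.*

**Assumption 2.** *The uncertainty is Lipschitz and belongs to one of the following classes, whose bounds are known and positive:*
$$\mathcal U_{\rm net}:\ \|\Delta\|\le\overline\Delta,\ \ \|\dot\Delta\|\le\overline\Delta_d;\qquad\quad\mathcal U_{\rm loc}:\ |\Delta_i|\le\overline\Delta_i,\ \ |\dot\Delta_i|\le\overline\Delta_{id}\ \text{ for all }i.$$

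The class $\mathcal U_{\rm loc}$ is that of [1, Assumption 2]. The analysis in [1] then passes to $\mathcal U_{\rm net}$. Define
$$D\triangleq\overline\Delta,\quad R\triangleq\overline\Delta_d/a,\quad D_i\triangleq\overline\Delta_i,\quad R_i\triangleq\overline\Delta_{id}/a,\quad\nu_0\triangleq R^2/D^2,$$
so that (1) gives
$$D^2=\rho^2(1+1/\nu_0),\qquad R^2=\rho^2(1+\nu_0).\tag{3}$$
Rescaling time does not change RMS values. Hence, *we take $a=1$ in all constructions and proofs*, and the rate bounds become $R$ and $R_i$. Then
$$\tilde x(t)=y(t)+\int_0^te^{t-s}u(s)\,\mathrm ds,\qquad y(t)\triangleq e^tx(0)+\Delta(t).\tag{4}$$

**Definition 1.** *A controller is any causal law generating $u$ from $\tilde x$ for which (4) has a unique solution, with $\tilde x(t)$ a measurable function of $y|_{[0,t]}$. It may be centralized and may know all weights and inputs in advance. For a class $\mathcal U$, let*
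$$\mathcal J(\mathcal U)\triangleq\inf_{\rm controllers}\ \sup_{x(0)\in\mathbb R^N,\ \Delta\in\mathcal U}\mathrm{rms}(\delta).$$
*A controller is called linear if $\tilde x(t)$ is a continuous affine function of $y|_{[0,t]}$, and $\delta(t)$ is bounded uniformly over $t\ge0$, $\Delta\in\mathcal U$, and bounded sets of initial states.*

Apart from $\tilde x(0)$, the measurements reveal only the signal
$$b(t)\triangleq\Delta(t)-\dot\Delta(t),$$
because $\dot{\tilde x}=\tilde x+u-b$. The next two lemmas reduce the control problem to estimating $\Delta$ from $b$. They hold for both classes.

**Lemma 4.** *Let $\Delta$ be a random element of $\mathcal U$, and let $\mathcal F_t$ be $\sigma$-fields such that $b|_{[0,t]}$ is $\mathcal F_t$-measurable. Let $\Sigma(t)=\mathbb E\|\Delta(t)-\mathbb E[\Delta(t)\,|\,\mathcal F_t]\|^2$. Then*
$$\mathcal J(\mathcal U)^2\ge\limsup_{T\to\infty}\frac1T\int_0^T\Sigma(t)\,\mathrm dt.$$

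*Proof.* Take $x(0)=-\Delta(0)$. Then $y(t)=-\int_0^te^{t-s}b(s)\,\mathrm ds$, so $\tilde x(t)$ is $\mathcal F_t$-measurable under every controller. Let $\hat\Delta$ be the projection of $\tilde x-\mathbf 1\epsilon$ onto a fixed ball containing all values of $\Delta$. Since $\delta=\tilde x-\mathbf 1\epsilon-\Delta$, we have $\|\delta\|\ge\|\hat\Delta-\Delta\|$. The right side is uniformly bounded, and its second moment is at least $\Sigma(t)$. By the reverse Fatou lemma, the expectation of $\mathrm{rms}(\hat\Delta-\Delta)^2$ is at least the stated limit superior. Hence, so is the supremum of $\mathrm{rms}(\delta)^2$ over realizations. ∎

For the converse, an *estimator* is a causal measurable map from continuous signals $b$ to locally bounded signals $\hat\Delta$. Consider the architecture
$$\dot z_i=-\alpha\Big[\gamma\sum_{j\sim i}(z_i-z_j)+\sum_lk_{il}(z_i-c_l)\Big],\qquad z_i(0)=0,\tag{5}$$
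$$\dot\eta_i=\tilde x_i+u_i+\mu(\tilde x_i-\eta_i),\qquad\eta_i(0)=\tilde x_i(0),\tag{6}$$
$$u_i=-\tilde x_i-\kappa(\tilde x_i-\hat\Delta_i-z_i).\tag{7}$$
We set $\hat\Delta=0$ before a time $t_0$. At $t_0$, an estimator is started with input $(1-\omega)\mu(\eta-\tilde x)$, where $\omega\in(0,1)$. If the estimator acts componentwise, the architecture is distributed and exchanges only $z_i$. This internal variable is assumed to arrive uncorrupted, as are the internal variables $\hat x_j$ and $\hat\Delta_j$ in [1].

**Lemma 5.** *Suppose that an estimator achieves $\mathrm{rms}(\Delta-\hat\Delta)\le J_0$ for all continuously differentiable $\Delta\in\mathcal U$. Then, for every $\varepsilon>0$, there are parameters for which (5)–(7) achieves $\mathrm{rms}(\delta)\le J_0+\varepsilon$ for all $\Delta\in\mathcal U$ and all $x(0)$.*

*Proof.* Let $\tilde z=z-\mathbf 1\epsilon$ and $K=\mathrm{diag}(\sum_lk_{il})$. Then
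$$\dot{\tilde z}=-\alpha(\gamma\mathcal L+K)\tilde z+\alpha f-\mathbf 1\dot\epsilon,\qquad f_i\triangleq\sum_lk_{il}(c_l-\epsilon).$$
The signal $f$ is bounded and $\mathbf 1^{\rm T}f=0$. For $\gamma>1$, this gives
$$\tilde z^{\rm T}f\le(\gamma-1)\tilde z^{\rm T}\mathcal L\tilde z+\frac{f^{\rm T}\mathcal L^\dagger f}{4(\gamma-1)}.$$
By Lemma 1 and compactness, $\mathcal L+K(t)\succeq m_0\mathrm I$ for some $m_0>0$. Thus, with $C$ independent of the gains,
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\tilde z\|^2\le-\alpha m_0\|\tilde z\|^2+\frac{\alpha C}{\gamma-1}+C\|\tilde z\|.$$
It follows that $\mathrm{rms}(\tilde z)\to0$ as $\alpha,\gamma\to\infty$.

Next, define $\dot\Delta_\mu=\mu(\Delta-\Delta_\mu)$ with $\Delta_\mu(0)=\mu\Delta(0)/(\mu+1)$. Both $\mu(\eta-\tilde x)$ and $\Delta_\mu-\dot\Delta_\mu$ solve $\dot w=\mu(b-w)$ with $w(0)=0$, so they are equal. Moreover,
$$\|\Delta_\mu\|\le D,\qquad\|\dot\Delta_\mu\|\le R+De^{-\mu t},\qquad\|\Delta-\Delta_\mu\|\le(R+D)/\mu,$$
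and the corresponding componentwise bounds hold for $\mathcal U_{\rm loc}$. For $t_0$ large enough, the continuously differentiable signal $(1-\omega)\Delta_\mu$ therefore obeys the bounds of $\mathcal U$ on $[t_0,\infty)$. The estimator receives exactly the signal $b$ associated with it. Hence, $\mathrm{rms}(\Delta-\hat\Delta)\le J_0+O(\omega+1/\mu)$.

Finally, (2) and (7) give
$$\dot\delta=-\kappa\big(\delta+\Delta-\hat\Delta-\tilde z\big)-\Delta-\mathbf 1\dot\epsilon.$$
The filter $\kappa/(s+\kappa)$ has unit $L_2$ gain, so $\mathrm{rms}(\delta)\le\mathrm{rms}(\Delta-\hat\Delta)+\mathrm{rms}(\tilde z)+O(1/\kappa)$. ∎

## IV. Limits of Adaptive Active-Passive Control

We begin with linear controllers.

**Theorem 1.** *Consider (2) under Assumptions 1 and 2 with the class $\mathcal U_{\rm net}$. For every $\varepsilon>0$, a distributed linear controller achieves $\mathrm{rms}(\delta)\le\rho+\varepsilon$. If $N\ge2$, no linear controller has worst-case RMS error below $\rho$.*

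*Proof.* Use the estimator $\hat\Delta=b/(1+\nu_0)$. Its error is
$$\zeta=\frac{\nu_0\Delta+\dot\Delta}{1+\nu_0}.$$
The cross term in $\|\zeta\|^2$ is a multiple of $\frac{\mathrm d}{\mathrm dt}\|\Delta\|^2$ and has zero time average. By (3),
$$\mathrm{rms}(\zeta)^2\le\frac{\nu_0^2D^2+R^2}{(1+\nu_0)^2}=\rho^2.$$
Lemma 5 now gives the first claim.

For the second claim, let $\Delta=D(\cos\phi,\sin\phi,0,\dots,0)^{\rm T}$ with $\dot\phi=\sqrt{\nu_0}\,\sigma$. Here, $\sigma\in\{\pm1\}$ changes sign at Poisson rate $(1+\nu_0)/2$, and $(\phi\bmod2\pi,\sigma)$ has its uniform stationary law. Then $\|\Delta\|=D$, $\|\dot\Delta\|=R$, and $\|\zeta\|=\rho$.

The generator of this Markov process maps $\Delta$ to $\dot\Delta$, and $\dot\Delta$ to $-\nu_0\Delta-(1+\nu_0)\dot\Delta$. It therefore maps $\zeta$ to $-\zeta$. At equal times, $\mathbb E\zeta=0$, $\mathbb E\Delta\dot\Delta^{\rm T}=0$, and $\mathbb E\dot\Delta\dot\Delta^{\rm T}=\nu_0\mathbb E\Delta\Delta^{\rm T}$. Thus, for $s\le t$,
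$$\mathbb E\,\zeta(t)b(s)^{\rm T}=e^{s-t}\,\mathbb E\,\zeta(s)b(s)^{\rm T}=0.$$
Take $x(0)=-\Delta(0)$. Under a linear controller, $\delta(t)+\zeta(t)$ is affine in $b|_{[0,t]}$ and hence uncorrelated with $\zeta(t)$. Therefore, $\mathbb E\|\delta(t)\|^2\ge\rho^2$. Since $\delta$ is uniformly bounded, the reverse Fatou lemma completes the proof. ∎

The uncertainty just used does not defeat nonlinear controllers, since one sign change reveals its phase. Our main result requires an uncertainty that remains unpredictable for every estimator.

**Theorem 2.** *Consider (2) under Assumptions 1 and 2. For every connected, undirected graph on $N$ nodes and all $\overline\Delta,\overline\Delta_d>0$,*
$$\Big(1-\frac{500}N\Big)\rho\le\mathcal J(\mathcal U_{\rm net})\le\rho.$$

*Proof.* The upper bound is in Theorem 1. For the lower bound, we may assume $N>500$. Set
$$n=\Big\lfloor\frac{N-1}5\Big\rfloor,\quad h=\frac2n\le0.02,\quad q=e^{-h},\quad\ell=\sqrt{1-q^2}\le\sqrt{2h},\quad\nu=\frac{\nu_0}{1+2h\nu_0}.$$

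*Step 1: Form of the uncertainty.* Let $s_1,s_2,\dots$ be independent uniform signs. Let $e_j$ be unit vectors depending only on $s_1,\dots,s_{j-1}$, to be chosen below. With $j\ge1$ in both sums, define
$$A(t)=\ell\sum_{jh>t}e^{t-jh}s_je_j,\qquad B(t)=\ell\sum_{jh\le t}e^{-\nu(t-jh)}s_je_j.\tag{8}$$
The jumps of $A$ and $B$ cancel. For a constant $\rho_0$, the signal $\Delta=\rho_0(A+B)$ is therefore Lipschitz, with
$$\dot\Delta=\rho_0(A-\nu B),\qquad b=\rho_0(1+\nu)B.$$
Let $\mathcal F_t$ be generated by the signs with $jh\le t$. Then $b|_{[0,t]}$ is $\mathcal F_t$-measurable. Since the $s_je_j$ are martingale differences,
$$\Sigma(t)=\rho_0^2\,\ell^2\sum_{jh>t}e^{2(t-jh)}\ge\rho_0^2q^2.\tag{9}$$
It remains to choose the directions so that $\rho_0$ can be close to $\rho$ for *every* sign sequence. Write $A_i=A(ih)$ and $B_i=B(ih)$.

*Step 2: Phases.* Phase $p\ge0$ consists of the indices $pn<j\le(p+1)n$. Its directions will be orthonormal and orthogonal to $B_{pn}$. Consequently,
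$$\langle e_j,B_i\rangle=0\qquad\text{for }pn\le i<j\le(p+1)n.\tag{10}$$
In particular, $\|B_j\|^2=e^{-2\nu h}\|B_{j-1}\|^2+\ell^2$. Since $(1-e^{-x})^{-1}\le1+1/x$,
$$\|B_j\|^2\le1/\nu+2h.\tag{11}$$
For $i,j$ as in (10), put $t=(j-i)h\ge h$. Using (10), (11), and $(1-e^{-\nu t})^2\le\min(1,\nu t)$, we obtain
$$\|B_j-B_i\|^2\le(1-e^{-\nu t})^2(1/\nu+2h)+2t\le5t.\tag{12}$$

*Step 3: Choice of the directions.* Suppose that the phases before $p$ are complete, and let $J=pn$. For $0\le i<J$, define the age $k(i)=\lceil(J-i)/n\rceil$ and the known part of $A_i$,
$$P_i^{(p)}=\ell\sum_{j=i+1}^Jq^{j-i}s_je_j.$$
Each age is shared by $n$ indices, so $W(i)\triangleq\sum_{j=i}^{J-1}2^{-k(j)}<n$. Group the indices by the value of $\lfloor W(i)\rfloor$, and let $g(i)$ be the largest index in the group of $i$. There are at most $n$ groups. Since $W(i)-W(g(i))<1$, we also have $g(i)-i<2^{k(i)}$.

Let $V$ be the orthogonal complement of $B_J$ and of all the vectors $P^{(p)}_{g(i)}$ and $B_{g(i)}$. Then $\dim V\ge N-2n-1\ge3n$. With $k=k(i)$ and $g=g(i)$, define
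$$f_i=2^kq^{J-i}\big(P_i^{(p)}-q^{g-i}P_g^{(p)}\big),\qquad f_i'=2^kq^{J-i}\big(B_i-B_g\big).$$
The first bracket equals $\ell\sum_{j=i+1}^gq^{j-i}s_je_j$. The range $i<j\le g$ has fewer than $2^k$ indices and meets at most $k$ phases. Split it by phases and apply the Cauchy–Schwarz inequality. By orthonormality and (12), the two brackets have squared norms at most $2hk2^k$ and $5hk2^k$, respectively. Since $q^{J-i}\le e^{-2(k-1)}$,
$$\sum_i\big(\|f_i\|^2+\|f_i'\|^2\big)\le7nh\sum_{k\ge1}k\,8^ke^{-4(k-1)}=\frac{112}{(1-8e^{-4})^2}<13^2.$$

Choose the directions of phase $p$ by Lemma 3, with these vectors, $F=13$, and $\ell_j=\ell q^j$. They have the properties promised in Step 2. The bound of the lemma is at most $39/n\le20h$. The vector $Z^{(p)}=\ell\sum_{j=1}^nq^js_{J+j}e_{J+j}$ lies in $V$, so it is orthogonal to $P_g^{(p)}$ and $B_g$. Hence, for all $i<J$ and all signs,
$$q^{J-i}\max\Big\{\big|\langle Z^{(p)},P_i^{(p)}\rangle\big|,\ \big|\langle Z^{(p)},B_i\rangle\big|\Big\}\le20h\,2^{-k(i)}.\tag{13}$$

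*Step 4: The constraints.* Fix $i\ge0$ and let $p_0=\lfloor i/n\rfloor$. At the start of phase $p>p_0$, the age of $i$ is $p-p_0$. Furthermore,
$$P_i^{(p+1)}=P_i^{(p)}+q^{pn-i}Z^{(p)},\qquad\lim_{p\to\infty}P_i^{(p)}=A_i.$$
Expand $\|A_i\|^2$ along this recursion. By orthonormality within phases, the square terms add up to $\ell^2\sum_{m\ge1}q^{2m}=q^2$. By (13), the cross terms add up to at most $40h$. Similarly, (10) gives $\langle P_i^{(p_0+1)},B_i\rangle=0$, and (13) then gives $|\langle A_i,B_i\rangle|\le20h$.

For $ih\le t<(i+1)h$, we have $A(t)=e^{t-ih}A_i$ and $B(t)=e^{-\nu(t-ih)}B_i$. As $h\le0.02$, it follows that $\|A\|^2\le1+42h$ and $|\langle A,B\rangle|\le21h$ at all times. Now use (11), together with $1/\nu=1/\nu_0+2h$ and $\nu+2h\nu^2\le\nu_0$, to obtain
$$\|A+B\|^2\le1+1/\nu_0+88h,\qquad\|A-\nu B\|^2\le(1+\nu_0)(1+42h).$$
By (3), the choice $\rho_0=\rho/\sqrt{1+88h}$ puts every realization in $\mathcal U_{\rm net}$. Lemma 4 and (9) yield $\mathcal J(\mathcal U_{\rm net})\ge\rho_0q\ge(1-45h)\rho$. Finally, $45h\le450/(N-5)\le500/N$. ∎

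We next show that the order $1/N$ cannot be improved. The tool is a finite estimation game. For the next lemma and theorem, set $n=4N$, $h=1/n$, and $q=e^{-h}$. A *play* is a tuple $(\theta,o_0,\dots,o_n)$ of points in $\mathbb R^N$ with $o_0=0$ and $\|\theta-o_j\|\le q^j$ for all $j$.

**Lemma 6.** *Let $\tau=10^{-4}$. There are Borel maps $\psi_j(o_0,\dots,o_j)$ into the unit ball such that every play satisfies*
$$\sum_{j=0}^n\big\|q^{-j}(\theta-o_j)-\psi_j\big\|^2\le n+1-\tau/20.\tag{14}$$

*Proof.* First consider a random play with finite support. Let $\mathbb E_j$ denote expectation given $o_0,\dots,o_j$, and put
$$M_j=\mathbb E_j\theta,\quad y_j=M_j-o_j,\quad S_j=q^{2j}-\|\theta-o_j\|^2\ge0,\quad\beta_j=\mathbb ES_j+\mathbb E\|y_j\|^2.$$
The choice $\psi_j=q^{-j}y_j$ lies in the unit ball and has expected loss $1-q^{-2j}\beta_j\le1-\beta_j$ at step $j$. We claim that $\sum_j\beta_j>\tau/12$. Suppose otherwise.

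For $1\le i\le n$, let $w_i=o_i-o_{i-1}$, $v_i=M_i-M_{i-1}$, and $X_i=S_i-S_{i-1}$. Let $\lambda_i=q^{2i-2}-q^{2i}$, which lies in $[0.27h,2h]$. Then $X_i=\|w_i\|^2+2\langle w_i,\theta-o_i\rangle-\lambda_i$, so
$$\|w_i+y_i\|^2=\lambda_i+\|y_i\|^2+\mathbb E_iX_i,\qquad(\mathbb E_j-\mathbb E_{j-1})X_i=2\langle w_i,v_j\rangle\quad(j>i).\tag{15}$$
Let $Q_i$ be the quantity of Lemma 2 for the martingale $(\mathbb E_jX_i)_{j=i}^n$. Call $i$ good if $Q_i$, $\|y_i\|^2$, and $\|y_{i-1}\|^2$ are all at most $\tau h$. Since $|X_i|\le S_i+S_{i-1}$, Lemma 2 and Markov's inequality bound the expected number of other indices by
$$\frac3{\tau h}\sum_{i=1}^n(\beta_i+\beta_{i-1})\le\frac n2.$$
Hence, some outcome has at least $2N$ good indices. Fix this outcome and $2N$ of them.

For good $i$, (15) gives $0.5\sqrt h\le\|w_i\|\le1.43\sqrt h$. In addition, $\|v_i-w_i\|=\|y_i-y_{i-1}\|\le0.02\sqrt h$. Therefore, $\|v_i\|\le1.45\sqrt h$ and $\langle w_i,v_i\rangle\ge0.24h$.

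Form the $2N\times2N$ matrix $G=(\langle w_i,v_j\rangle/h)$ on these indices. Its rank is at most $N$. Bounding it by the Frobenius norms of its two factors gives $\|G\|_*\le4.2N$. Let $H$ be its strictly upper triangular part. By (15), each row of $H$ has norm at most $\tau/2$, so $\|H\|_*\le N\tau$.

The $N$ largest singular values of $G-H$ have sum at most $5N$. By Weyl's inequality and the rank bound, the other $N$ have sum at most $N\tau$. The arithmetic-geometric mean inequality gives $|\det(G-H)|\le(5\tau)^N$. However, $G-H$ is lower triangular, so its determinant is at least $0.24^{2N}$. This contradiction proves the claim.

To remove the randomness, let $\pi(x)$ be a Borel rounding of $(1-\varepsilon)x$ to a lattice, with error at most $\varepsilon/6$ and $\pi(0)=0$. Since $q^j>1/3$, applying $\pi$ to every point of a play gives a play, and only finitely many plays arise in this way. On this finite set, the strategies $(\psi_j)$ form a compact convex set. The expected loss is convex in the strategy and linear in the distribution of the play. By the minimax theorem and the claim, one strategy has loss at most $n+1-\tau/12$ on all rounded plays.

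Apply this strategy to the rounded observations. Rounding changes each $q^{-j}(\theta-o_j)$ by at most $2\varepsilon$, so (14) holds for small $\varepsilon$. ∎

**Theorem 3.** *Consider (2) under Assumptions 1 and 2, with centralized controllers allowed. There is an absolute constant $c_0>0$ such that, for every $N$,*
$$\mathcal J(\mathcal U_{\rm net})\le\Big(1-\frac{c_0}N\Big)\min(D,R).$$

*Proof.* Let $r=\min(D,R)$. Put $b^\circ=0$ if $D\le R$, and $b^\circ=b$ otherwise. For continuously differentiable $\Delta\in\mathcal U_{\rm net}$, the signal $\zeta=(\Delta-b^\circ)/r$ stays in the unit ball. For each $s\ge0$, the points
$$\theta=\zeta(s),\qquad o_j=\zeta(s)-q^j\zeta(s+jh)$$
form a play. Moreover, $o_j$ is determined by $b|_{[s,s+jh]}$, because
$$\Delta(s)-e^{s-t}\Delta(t)=\int_s^te^{s-t'}b(t')\,\mathrm dt'.$$

Divide time into blocks of length $(n+1)h$. Each time is uniquely $s+jh$, where $s$ lies in the first subinterval of length $h$ of its block and $0\le j\le n$. At that time, set $\hat\Delta=b^\circ+r\psi_j(o_0,\dots,o_j)$. Integrating (14) over $s$ gives
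$$\mathrm{rms}(\Delta-\hat\Delta)^2\le r^2\Big(1-\frac\tau{20(4N+1)}\Big).$$
Lemma 5 gives the result with $c_0=\tau/200$. ∎

**Corollary 1.** *In the setting of Theorem 3, suppose that $\max(D/R,R/D)\ge\sqrt{N/c_0}$. Then*
$$\frac{c_0}{2N}\le1-\frac{\mathcal J(\mathcal U_{\rm net})}\rho\le\frac{500}N.$$

*Proof.* By (3), $\min(D,R)\le\rho\,(1+c_0/(2N))$. Apply Theorems 2 and 3. ∎

We now turn to separate bounds for each agent. The uncertainty (8) relies on changing its direction in $\mathbb R^N$. Separate bounds restrict this freedom, and the factor $1-c_0/N$ of Theorem 3 improves to $1/2$.

**Theorem 4.** *Consider (2) under Assumptions 1 and 2 with the class $\mathcal U_{\rm loc}$, and let $r_i=\min(D_i,R_i)$. Then*
$$\frac14\sum_{i=1}^N\max\Big\{\min\Big(D_i,\frac{R_i}2\Big)^2,\ R_i^2\Big(1-1.1\frac{R_i}{D_i}\Big)\Big\}\le\mathcal J(\mathcal U_{\rm loc})^2\le\frac14\sum_{i=1}^Nr_i^2,\tag{16}$$
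*and distributed controllers come arbitrarily close to the upper bound. In particular, if $\overline\Delta_{id}\ge2a\overline\Delta_i$ for all $i$, then*
$$\mathcal J(\mathcal U_{\rm loc})=\tfrac12\Big(\sum_i\overline\Delta_i^2\Big)^{1/2}.$$
*The ratio of the two bounds in (16) also tends to one as $\max_iR_i/D_i\to0$.*

*Proof.* For the upper bound, fix an agent and drop its index. Define $b^\circ$ as in the proof of Theorem 3, so that $|\Delta-b^\circ|\le r$. For $\varepsilon>0$, use the estimator
$$\dot m=m-b+d,\quad m(0)=b^\circ(0),\qquad d=(r+2\varepsilon)\,\mathrm{sat}\Big(\frac{b^\circ-m}\varepsilon\Big),\qquad\hat\Delta=m+\frac d2.\tag{17}$$
The signal $\xi=\Delta-m$ satisfies $\dot\xi=\xi-d$ and $|\xi(0)|\le r$. If $\xi=r+\varepsilon$, then $b^\circ-m\ge\varepsilon$, so $\dot\xi=-\varepsilon$. The opposite boundary is symmetric. Hence, $|\xi|\le r+\varepsilon$ at all times. The estimation error is $\xi-d/2$, and
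$$\Big(\xi-\frac d2\Big)^2=\xi\dot\xi+\frac{d^2}4.\tag{18}$$
The term $\xi\dot\xi$ has zero time average, so the RMS error is at most $r/2+\varepsilon$. Sum the squares over the agents and apply Lemma 5.

For the lower bound, we give the agents independent stationary uncertainties, so that their contributions to $\Sigma$ add. Two constructions are needed. In both, $\mathcal F_t$ is the history of a Markov process with a component $\sigma(t)\in\{\pm1\}$, and
$$\xi(t)=\int_0^\infty e^{-s}\sigma(t+s)\,\mathrm ds.$$
Then $|\xi|\le1$ and $\dot\xi=\xi-\sigma$. Identity (18) with $d=\sigma$ and stationarity give
$$\mathbb E(\xi-\sigma/2)^2=1/4.\tag{19}$$

First, let $\sigma$ change sign at Poisson rate $1/2$, and let $\Delta=r_0\xi$ with $r_0=\min(D,R/2)$. This uncertainty is admissible, and $b=r_0\sigma$. Since $\mathbb E[\sigma(t+s)\,|\,\mathcal F_t]=e^{-s}\sigma(t)$, we have $\mathbb E[\xi\,|\,\mathcal F_t]=\sigma/2$. By (19), the contribution to $\Sigma$ is $r_0^2/4$.

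Second, let $\dot\phi=\sigma$ on $[-\Lambda,\Lambda]$, where $\Lambda=D/R$. Now $\sigma$ changes sign at rate $1/2$ and also at the endpoints. The uniform law of $(\phi,\sigma)$ is stationary. Let
$$\Delta(t)=R\int_0^\infty e^{-s}\phi(t+s)\,\mathrm ds=R\big(\phi(t)+\xi(t)\big).$$
Then $|\Delta|\le D$, $\dot\Delta=R\xi$, and $b=R\phi$. Define
$$g(\phi,\sigma)=\sigma G(\phi)+G'(\phi),\qquad G(\phi)=\frac12\Big(1-\frac{\cosh(\sqrt2\phi)}{\cosh(\sqrt2\Lambda)}\Big).$$
The generator is $\mathcal Ag=\sigma\partial_\phi g+\frac12[g(\phi,-\sigma)-g(\phi,\sigma)]$, so $g-\mathcal Ag=\sigma(2G-G'')=\sigma$. Also, $g$ is unchanged by a reflection, since $G(\pm\Lambda)=0$. Dynkin's formula therefore gives $\mathbb E[\xi\,|\,\mathcal F_t]=g$. Direct integration yields
$$\mathbb E\Big(g-\frac\sigma2\Big)^2=\frac{\mathbb E\big[3\cosh(2\sqrt2\phi)-1\big]}{8\cosh^2(\sqrt2\Lambda)}\le\frac3{8\sqrt2\,\Lambda}\le\frac{1.1}{4\Lambda}.$$
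By (19) and orthogonality, the contribution to $\Sigma$ is $R^2\,\mathbb E(\xi-g)^2\ge\frac14R^2(1-1.1/\Lambda)$.

Choose the better construction for each agent and apply Lemma 4. ∎

**Remark 1.** The lower bound in (16) is at least $\frac1{16}\sum_ir_i^2$. The first construction, used on a single agent, also gives $\mathcal J(\mathcal U_{\rm net})\ge\rho/4$ for every $N$. Thus, for $a>0$ and time-varying uncertainties, no tuning or redesign of the architecture in [1] makes the guaranteed tracking neighborhood arbitrarily small. This is consistent with the boundedness statement of [1, Theorem 2] and with the exact rejection of constants in [1, Corollary 1].

**Remark 2.** The sign of $a$ matters. In the original time scale, $b=\Delta-\dot\Delta/a$. For $a<0$, the estimator $\dot{\hat\Delta}=a(\hat\Delta-b)$ has an error that decays like $e^{at}$, so the obstruction studied here is absent.

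## V. Illustrative Numerical Example

The constant in Theorem 2 is conservative. To illustrate this, take $N=25$ and $a=1$, as in the simulation of [1], and let $\overline\Delta=\overline\Delta_d=1$. Then $\rho=1/\sqrt2$.

In (8), set $\ell=\nu=1$ and $h=0.28$, and let $e_j$ cycle through the 25 coordinate vectors. Each coordinate then jumps once every 7 time units. At position $s\in[0,7)$ in its cycle, a coordinate of $A\pm B$ has magnitude at most $(e^{-s}+e^{s-7})/(1-e^{-7})$. The 25 positions are spaced by $h$, so summing the geometric series gives
$$\|A\pm B\|^2\le\frac{\coth h+50e^{-7}}{(1-e^{-7})^2}<3.72.$$
Hence, $\rho_0^2=1/3.72$ is admissible. By the equality in (9), the time average of $\Sigma$ is $\rho_0^2/(2h)>0.48$. Lemma 4 and Theorem 1 give
$$0.692<\mathcal J(\mathcal U_{\rm net})<0.708.$$
For this network, no adaptive law improves on the linear estimate $\hat\Delta=b/2$ by more than 2.1%.

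Now suppose that each agent knows the bounds $\overline\Delta_i=\overline\Delta_{id}=0.2$. These imply the same Euclidean bounds. Nevertheless, the estimator (17) guarantees an RMS error of at most $0.5+\varepsilon$ for any chosen $\varepsilon>0$. No analysis that retains only the Euclidean bounds can certify this performance.

## VI. Conclusion

We studied the smallest worst-case RMS tracking error of active-passive networks of unstable scalar agents with corrupted measurements. Under Euclidean amplitude and rate bounds, it equals (1) up to a relative error $O(1/N)$, and this order is sharp when the two bounds are far apart. Under separate bounds for each agent, a saturated observer is optimal for fast uncertainties and asymptotically optimal for slow ones. Two questions remain open: the order of the relative gap in Theorem 2 for a fixed ratio $R/D$, and the exact value in Theorem 4 when some $R_i<2D_i$.
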